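\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{On the integrated squared error of the linear wavelet density
estimator at exceptional units of measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The integrated squared error of a linear wavelet density estimator is known to
obey a law of the iterated logarithm (LIL) in each fixed unit of measurement.
We ask whether it does so in all units at once, and find that it fails in both
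directions. The supremum over any interval of units obeys a law of the single
logarithm, whose constant is given by the difference between the asymptotic
variances of the wavelet estimator and of a convolution kernel estimator. We
compute the Hausdorff dimensions of the sets of units at which this larger
order is attained. There is also a set of units of dimension one at which the
standardized error stays bounded. Any nonpositive lower limit and nonnegative
upper limit in the LIL occur together on a set of dimension one.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider independent real random variables $X,X_1,X_2,\dots$ with law $P$ and
density $f$. A scaling function $\phi$ generates the projection kernel
$K(x,y)=\sum_{\nu\in\Z}\phi(x-\nu)\phi(y-\nu)$, and the linear wavelet
estimator of $f$ at resolution $p>0$ is
\[
f_{n,p}(x)=\frac pn\sum_{i=1}^nK(px,pX_i).
\]
The classical choice is $p=2^{j_n}$ with integers $j_n$ (Doukhan and Le\'on,
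1990; Kerkyacharian and Picard, 1992). For the Haar function, $f_{n,p}$ is the
histogram with bin width $1/p$. Put
\[
J_n(p)=\|f_{n,p}-f\|_2^2-\E\|f_{n,p}-f\|_2^2,\qquad \sigma^2=2\int f^2 .
\]

For convolution kernel estimators, the central limit theorem for the integrated
squared error is due to Hall (1984) and the LIL to Gin\'e and Mason (2004). The
wavelet versions are due to Zhang and Zheng (1999) and Lu (2012), respectively.
A dyadic resolution, however, has a meaning only after a unit of length has
been chosen. If the observations are recorded as $tX_i$, the standardized error
becomes
\[
T_n(t)=\frac{n\,J_n(t2^{j_n})}{\sigma\,(t2^{j_n})^{1/2}},\qquad t>0 .
\]
We call $t$ the \emph{unit}. When $2^{j_n}\asymp n^\delta$ with $0<\delta<1/3$,
and $j_n$ is constant on suitable blocks, Lu's theorem gives for each fixed $t$
\begin{equation}\label{lil}
\limsup_{n\to\infty}\pm\frac{T_n(t)}{\sqrt{2\log\log n}}=1\qquad\text{a.s.}
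\end{equation}
By Fubini's theorem, a typical sample then satisfies \eqref{lil} for almost
every $t$. Does it satisfy \eqref{lil} for every $t$? If not, what else can
happen?

The limit theorems just quoted concern one deterministic sequence of smoothing
parameters, and we have not found this question in the literature. Non-dyadic
resolutions were advocated by Hall and Nason (1997). The dependence of $L_2$
criteria on the projection space was studied by Arlot and Lerasle (2016)
through variances of increments, and by Maillard (2021) for trigonometric
series. Laws of the logarithm are known for the sup-norm error (Varron, 2008;
Gin\'e and Nickl, 2009), where the logarithm comes from a maximum over
locations. Exceptional locations for empirical increments were studied by
Deheuvels and Mason (1995). The models for our statements are the fast points
(Orey and Taylor, 1974) and the slow points (Kahane, 1985) of Brownian motion.

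The following conditions are in force throughout.

\smallskip
\noindent(f): $f$ has bounded variation, and some positive power of $|X|$ is
integrable.

\noindent(S): $\phi$ is a real, compactly supported scaling function of an
orthonormal multiresolution analysis, and has bounded variation (e.g., the Haar
function or a $C^1$ Daubechies function).

\noindent(B): $2^{j_n}\asymp n^\delta$ for some $\delta\in(0,1)$.
\smallskip

The wavelet enters the results only through
\[
\rho=\int\Big(\int\phi(v)\phi(v+u)\,dv\Big)^2du=\int|\hat\phi|^4,
\qquad \hat\phi(\xi)=\int\phi(x)e^{-2\pi i\xi x}dx .
\]
We have $0<\rho<1$, because $|\hat\phi|\le1$, $\int|\hat\phi|^2=1$, and
$\hat\phi$ is continuous and vanishes at infinity. The number $\rho\sigma^2$ is
the variance in the LIL of Gin\'e and Mason for the convolution kernel $\phi$.
Below, $I$ denotes a compact subinterval of $(0,\infty)$ of positive length,
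and $\dim$ is Hausdorff dimension.

\begin{theorem}\label{thm1}
Assume (f), (S) and (B), and set $\ell_n=\sqrt{2(1-\rho)\delta\log n}$. Almost
surely, for every $I$,
\[
\lim_{n\to\infty}\ \sup_{t\in I}\ \pm\frac{T_n(t)}{\ell_n}=1 .
\]
\end{theorem}

\begin{theorem}\label{thm2}
Assume (f), (S) and (B), and set
$F^\pm(a)=\{t>0:\limsup_n\pm T_n(t)/\ell_n\ge a\}$. Almost surely, for every
$I$ and every $a\in(0,1]$,
\[
\dim\big(F^\pm(a)\cap I\big)=1-a^2 ,
\]
and $F^+(1)\cap F^-(1)$ contains a dense $G_\delta$ subset of $(0,\infty)$.
\end{theorem}

\begin{theorem}\label{thm3}
Assume (f), (S) and (B). Almost surely, for every $I$,
\[
\dim\Big\{t\in I:\ \sup_n|T_n(t)|<\infty\Big\}=1 .
\]
Moreover, given $\alpha,\beta\in[0,\infty)$, almost surely, for every $I$,
\[
\dim\Big\{t\in I:\ \liminf_n\frac{T_n(t)}{\sqrt{2\log\log n}}=-\alpha,\ \
\limsup_n\frac{T_n(t)}{\sqrt{2\log\log n}}=\beta\Big\}=1 .
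\]
\end{theorem}

For instance, histograms have $\rho=2/3$. With bin widths of order $n^{-1/3}$,
the largest standardized error over an arbitrarily short interval of units is
therefore asymptotic to $\frac13\sqrt{2\log n}$. The same interval contains
units at which the standardized error is bounded.

We now fix the notation. A symmetric bounded Borel kernel $k$ is
\emph{admissible} if $k(x+2,y+2)=k(x,y)$, if $k(x,y)=0$ when $|x-y|$ exceeds
some constant $A$, and if the variation of $x\mapsto k(x,x+u)$ on $[0,2]$ is
bounded in $u$. It is \emph{oscillating} if, in addition,
$\int_0^2k(x,x+u)\,dx=0$ for all $u$. The kernel $K$ splits into a convolution
kernel and an oscillating kernel:
\[
K=K^c+K^\circ,\qquad K^c(x,y)=\int\phi(v)\phi(v+y-x)\,dv .
\]
For admissible $k$ and $p\ge1$, let $k_p(x,y)=p^{1/2}k(px,py)$ and
\begin{gather*}
\bar k_p(x,y)=k_p(x,y)-\E k_p(x,X)-\E k_p(X,y)+\E k_p(X_1,X_2),\\
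d_i^k(p)=\frac2\sigma\sum_{l<i}\bar k_p(X_i,X_l),\qquad
M_n^k(p)=\sum_{i\le n}d_i^k(p).
\end{gather*}
As in Hall (1984), $M_n^k(p)$ is a martingale for the filtration $(\cF_n)$ of
the sample. We write $\E_n=\E(\,\cdot\,|\cF_n)$, and $P_n$ for the empirical
measure. Since $f_{n,p}-\E f_{n,p}$ is orthogonal to $f-\E f_{n,p}$, and
$\int K(z,x)K(z,y)\,dz=K(x,y)$, we have
\begin{equation}\label{dec}
T_n(t)=\frac{M_n^K(t2^{j_n})}n+L_n(t2^{j_n}),\qquad
L_n(p)=\frac1\sigma\int\bar K_p(x,x)\,d(P_n-P)(x).
\end{equation}

The proofs rest on the different behaviour of the two parts of $K$. The
statistic built on $K^c$ changes appreciably only when $p$ changes by a
proportion of itself. The statistic built on $K^\circ$ decorrelates when $p$
changes by a large constant, so an interval of units carries about $2^{j_n}$
nearly uncorrelated copies of it. This accounts for Theorems \ref{thm1} and
\ref{thm2}. Theorem \ref{thm3} is harder, because the excursions of the
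convolution part are shared by all nearby units, and each one has to be
cancelled by the oscillating part. We use the multiresolution structure to find
an oscillating kernel that is correlated with exactly one dyadic level. With it
we change the law of the sample, for each $t$, so as to confine every level
separately. The likelihood ratios define a random measure on the units, in the
manner of Kahane and Peyri\`ere (1976) and Kahane (1987).

Section 2 states the covariance estimates, which are proved in the appendix.
Section 3 contains tail and oscillation bounds, and Section 4 the moderate
deviation estimates. The theorems are proved in Section 5. Positive constants
$C,c$ may vary between occurrences and may depend on all quantities that have
been fixed.

\section{Variance Computations}

For admissible $k,k'$, for $p,p'\ge1$ and for integers $i\ge0$, define
\begin{align*}
r(k,p;k',p')&=\frac2{\sigma^2}\,\E\big[\bar k_p(X_1,X_2)\,
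\bar k'_{p'}(X_1,X_2)\big],\\
\langle k,k'\rangle_i&=2^{i/2-1}\int_0^2\!\int_\R k(x,y)\,k'(2^ix,2^iy)\,dy\,dx .
\end{align*}
The reproducing property gives $\langle K,K\rangle_0=\int_0^1K(x,x)\,dx=1$.
Since $K^\circ$ is oscillating, $\langle K^c,K^\circ\rangle_0=0$. Hence
\begin{equation}\label{split}
\langle K^c,K^c\rangle_0=\rho,\qquad
\langle K^\circ,K^\circ\rangle_0=\langle K,K^\circ\rangle_0=1-\rho .
\end{equation}
As $f$ is bounded, every admissible kernel satisfies
\begin{equation}\label{env}
\sup_x\E|k_p(x,X)|\le Cp^{-1/2},\qquad
|\bar k_p(x,y)|\le Cp^{1/2}1_{\{|x-y|\le A/p\}}+Cp^{-1/2}.
\end{equation}

\begin{lemma}\label{cov}
Let $k,k'$ be admissible.

(a) If $1\le p\le p'$, then $|r(k,p;k',p')|\le C(p/p')^{1/2}$.

(b) Uniformly in $i\ge0$, $r(k,p;k',2^ip)=\langle k,k'\rangle_i+O(1/p)$.

(c) Let $k,k'$ be oscillating and $0<s<1$. For all bounded intervals
$\Lambda,\Lambda'\subset[1,\infty)$ of positive length,
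\[
\frac1{|\Lambda||\Lambda'|}\int_\Lambda\int_{\Lambda'}|r(k,p;k',p')|\,dp'\,dp
\le C_s\,(|\Lambda||\Lambda'|)^{-s/2}.
\]
\end{lemma}

The case $k=k'=K$, $i=0$ of (b) is the variance computation of Zhang and Zheng
(1999) and Lu (2012). The next lemma supplies the kernel used for Theorem
\ref{thm3}.

\begin{lemma}\label{dual}
There is an oscillating kernel $w$ such that, for all $t>0$ and integers $j,j'$
with $t2^{j\wedge j'}\ge1$,
\[
r(K,t2^j;w,t2^{j'})=1_{\{j=j'\}}+O\big((t2^{j\wedge j'})^{-1}\big).
\]
\end{lemma}

\section{Tail Estimation}

Events indexed by $n$, and possibly by other parameters, are \emph{negligible}
if their probability is $O(n^{-D})$ for every $D$, uniformly in those
parameters. We write $\xi\prec a_n$ if $\{|\xi|>n^\eps a_n\}$ is negligible for
every $\eps>0$. A union of polynomially many negligible events is negligible.

We use two exponential inequalities. Let $h$ be a bounded symmetric kernel that
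is canonical, that is, $\E h(x,X)=0$ for all $x$. The inequality of Gin\'e,
Lata{\l}a and Zinn (2000) implies that, for $y\ge1$ and a universal $C$,
\begin{equation}\label{glz}
\Pr\Big\{\Big|\sum_{i\ne l\le n}h(X_i,X_l)\Big|>
y\big(n\|h\|_{L_2(P^2)}+n^{1/2}\|h\|_\infty\big)\Big\}\le Ce^{-\sqrt y/C}.
\end{equation}
Freedman's (1975) inequality states that, if martingale differences $\xi_i$ are
bounded by $b$ and their conditional variances add up to at most $v$, then
\begin{equation}\label{fr}
\Pr\Big\{\Big|\sum_i\xi_i\Big|\ge y\Big\}\le
2\exp\Big(-\frac{y^2}{2v+2by}\Big).
\end{equation}
From now on, $\kappa=\delta/5$ and $\eta=(1+\delta)/2$.

\begin{lemma}\label{good}
Let $k,k'$ be admissible. Then $M_n^k(p)\prec n$ uniformly in $1\le p\le n$.
Uniformly in $p,p'\in[n^{\delta/2},n]$, the following bounds hold outside a
negligible event of $\cF_{n-1}$:
\begin{equation}\label{G}
\operatorname*{ess\,sup}_{X_n}|d_n^k(p)|\le n^{1-\kappa},\qquad
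\big|\E_{n-1}[d_n^k(p)d_n^{k'}(p')]-2n\,r(k,p;k',p')\big|\le n^{1-\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{env} and \eqref{glz}. Divide $\R$ into
$\lceil p\rceil$ intervals of equal probability. An interval of length $2A/p$
meets a bounded number of them, so Bernstein's inequality gives
\begin{equation}\label{count}
\sup_x\,(P_n+P)\big([x-A/p,x+A/p]\big)\prec 1/p,\qquad 1\le p\le n .
\end{equation}
By \eqref{env}, the essential supremum in \eqref{G} is therefore
$\prec np^{-1/2}\le n^{1-\delta/4}$.

The conditional covariance equals $4\sigma^{-2}\sum_{l,l'<n}\Gamma(X_l,X_{l'})$,
where $\Gamma(y,z)=\E[\bar k_p(X,y)\bar k'_{p'}(X,z)]$ is centered in each
variable. Its mean is $2(n-1)r(k,p;k',p')$. By \eqref{env}, $|\Gamma|\le C$ and
$\E|\Gamma(X_1,X_2)|\le C(pp')^{-1/2}$, so that
$\|\Gamma\|_{L_2(P^2)}\le Cn^{-\delta/4}$. The centered diagonal sum is
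$\prec n^{1/2}$ by Hoeffding's inequality. The off-diagonal sum is
$\prec n^{1-\delta/4}$ by \eqref{glz}, applied to the symmetrization of
$\Gamma$.
\end{proof}

Because the events in \eqref{G} are predictable, we may multiply the increments
by their indicators before applying \eqref{fr}. Fix $B>1$ and let
$\cP_n=[n^\delta/B,Bn^\delta]$. For large $n$, Lemma \ref{good} applies to
resolutions in $\cP_n$ at all times $i\in(n^\eta,2n]$.

\begin{lemma}\label{osc}
Let $0<\eps<\delta$. Almost surely, $\sup_{p\in\cP_n}|L_n(p)|\to0$, and
\[
\frac{M_n^K(p)}n-\frac{M_{n'}^K(p')}{n'}\to0
\]
uniformly over $n\le n'\le n+n^{1-\eps}$ and $p,p'\in\cP_n$ with
$|p-p'|\le n^{-\eps}$. For $K^c$ in place of $K$, this holds uniformly over the
larger range $|p-p'|\le n^{\delta-\eps}$.
\end{lemma}

\begin{proof}
Let $q\in\cP_n$ and $0<h\le1$. Let $\omega(y)$ be the variation of $\phi$ on
$[y-h^{1/2},y+h^{1/2}]$, and put
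\[
\Delta(x)=h+1_{\{|x|>h^{-1/2}\}}+\sum_\nu\omega(qx-\nu).
\]
Then $\Delta\le C$ and $\int\omega\le Ch^{1/2}$. Since $f$ has bounded
variation, the fractional part of $qX$ has a density bounded uniformly in $q$.
With the moment condition, this gives $\E\Delta(X)\le Ch^c$. For
$q\le p\le q+h$,
\begin{equation}\label{diff}
|K_p(x,y)-K_q(x,y)|\le Cq^{1/2}\big(\Delta(x)+\Delta(y)\big)1_{\{|x-y|\le A/q\}}.
\end{equation}
The kernel $K^c$ is a Lipschitz function of $x-y$. So for $q\le p\le2q$,
\begin{equation}\label{diffc}
|K^c_p(x,y)-K^c_q(x,y)|\le Cq^{1/2}\,\frac{p-q}q\,1_{\{|x-y|\le A/q\}},
\end{equation}
and in particular $K^c$ also satisfies \eqref{diff}.

First take $h=n^{-D}$, with $D\ge1$ so large that $\E\Delta(X)\le1/n$.
Bernstein's inequality gives $\int\Delta\,d(P_n+P)\prec1/n$. By \eqref{diff}
and \eqref{count}, for $k=K,K^c$,
\[
\sup_{q\le p\le q+h}\frac{|M_n^k(p)-M_n^k(q)|}n
\le Cn\sup_{q\le p\le q+h}\iint|k_p-k_q|\,d(P_n+P)^{\otimes2}\prec q^{-1/2}.
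\]
The same holds at sample size $n'$. The oscillation of $L_n$ on $[q,q+h]$ is at
most $Cq^{1/2}\int\Delta\,d(P_n+P)+Cq^{-1/2}\prec q^{-1/2}$. Polynomially many
such intervals cover $\cP_n$. By the Borel--Cantelli lemma, it now suffices to
prove bounds $\prec n^{-c}$ for fixed $p,p',n'$, allowing an extra factor $3$
in the bounds on $|p-p'|$.

Hoeffding's inequality gives $L_n(p)\prec(p/n)^{1/2}$. By \eqref{diff} with
$h=3n^{-\eps}$, or by \eqref{diffc}, we have
$\|\bar k_p-\bar k_{p'}\|_{L_2(P^2)}\le Cn^{-c}$. Hence
$M_n^k(p)-M_n^k(p')\prec n^{1-c}+n^{\eta}$ by \eqref{glz}. Finally, \eqref{G}
and \eqref{fr} give $M^k_{n'}(p')-M^k_n(p')\prec n^{1-\eps/2}+n^{1-\kappa}$,
and $(1/n-1/n')M_n^k(p')\prec n^{-\eps}$.
\end{proof}

\section{Moderate Deviations}

We need an upper bound at a single resolution, and a lower bound for the
maximum over an interval of resolutions.

\begin{proposition}\label{upper}
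Let $k\in\{K^c,K^\circ\}$ and $x>0$. Uniformly in $p\in\cP_n$,
\[
\Pr\Big\{|M_n^k(p)|\ge xn\sqrt{2\langle k,k\rangle_0\log n}\Big\}
\le n^{-x^2+o(1)} .
\]
\end{proposition}

\begin{proof}
The terms $i\le n^\eta$ contribute $\prec n^\eta$. By Lemmas \ref{cov}(b) and
\ref{good}, outside a negligible event \eqref{fr} applies to the remaining
terms with $b=n^{1-\kappa}$ and $v=n^2(\langle k,k\rangle_0+o(1))$.
\end{proof}

The lower bound uses a change of measure. Given martingale differences
$\zeta_i$ with $|\zeta_i|\le1/2$, put $Z_n=\prod_{i\le n}(1+\zeta_i)$, and let
$Q$ have density $Z_n$ on $\cF_n$. For bounded $\cF_i$-measurable $\xi$,
\begin{equation}\label{gir}
\E^Q_{i-1}\xi=\E_{i-1}[(1+\zeta_i)\xi].
\end{equation}

\begin{lemma}\label{tilt}
Suppose that $\zeta_i=0$ for $i\le m$, where $m\ge1$, and that
$\sum_{l\le i}\E_{l-1}\zeta_l^2\le C\log i$ for all $i$.

(a) Negligible events of $\cF_i$, indexed by $i$, are also negligible under $Q$.

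(b) Let $(\zeta_i')$ be a second such sequence, with products $Z_n'$. Let
$\chi_i\ge0$ be predictable, with $\sum_i\chi_i\le\chi$ for a constant $\chi$.
If the events $N_i=\{\E_{i-1}\zeta_i\zeta_i'>\chi_i\}$ are negligible, then
\[
\sup_n\E Z_nZ_n'\le(1+C/m)\,e^\chi .
\]
\end{lemma}

\begin{proof}
We have $\E_{i-1}(1+\zeta_i)^4\le1+9\E_{i-1}\zeta_i^2$. So
$Z_i^4\exp(-9\sum_{l\le i}\E_{l-1}\zeta_l^2)$ is a supermartingale, and
$\E Z_i^4\le i^C$. H\"older's inequality gives (a). For (b), put
$U_i=Z_iZ_i'\exp(-\sum_{l\le i}\chi_l)$. Then
\[
\E_{i-1}U_i=U_{i-1}e^{-\chi_i}(1+\E_{i-1}\zeta_i\zeta_i')
\le U_{i-1}+Z_{i-1}Z'_{i-1}1_{N_i}.
\]
The last term has mean $O(i^{-2})$, again by H\"older's inequality. Summing
over $i>m$ gives $\E U_n\le1+C/m$.
\end{proof}

\begin{proposition}\label{lower}
Let $x>0$ and $x^2<\theta<\delta$. There is $c>0$ such that, for large $n$, for
either sign and for every interval $\Lambda\subset\cP_n$ of length $n^\theta$,
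\[
\Pr\Big\{\pm M_n^K(p)<xn\sqrt{2(1-\rho)\log n}\ \text{ for all }p\in\Lambda\Big\}
\le n^{-c}.
\]
\end{proposition}

\begin{proof}
Choose $y>x$, $\eps>0$ and $s<1$ with $y^2+3\eps<s\theta$. Let $G_i(p)$ be the
event that \eqref{G} holds at time $i$ for all $k,k'\in\{K,K^\circ\}$, with
$p'=p$. Define $Z(p)=Z_n(p)$ and $Q_p$ from
\[
\zeta_i(p)=\pm\frac\lambda n\,d_i^{K^\circ}(p)\,1_{G_i(p)}1_{\{n^\eta<i\le n\}},
\qquad\lambda=y\sqrt{\frac{2\log n}{1-\rho}} .
\]
Then $|\zeta_i|\le\lambda n^{-\kappa}$ and, by \eqref{split},
$\sum_i\E_{i-1}\zeta_i^2\le(2y^2+o(1))\log n$. Thus Lemma \ref{tilt} applies.

For fixed $u>0$, Taylor's formula gives
$\E_{i-1}(1+\zeta_i)^{1+u}\le1+(u(1+u)/2+o(1))\E_{i-1}\zeta_i^2$. Hence
$\E Z(p)^{1+u}\le n^{u(1+u)y^2+o(1)}$. Taking $u=\eps/(2y^2)$, we get
\[
Q_p\{Z(p)>n^{y^2+\eps}\}\le n^{-u(y^2+\eps)}\,\E Z(p)^{1+u}\le n^{-c}.
\]
Outside a $Q_p$-negligible event, all $G_i(p)$ with $n^\eta<i\le n$ occur and
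$|M^K_{\lfloor n^\eta\rfloor}(p)|\le n$. In that case, by \eqref{gir} and
\eqref{split}, the $Q_p$-compensator of
$\pm n^{-1}\sum_{n^\eta<i\le n}d_i^K(p)1_{G_i(p)}$ equals
\[
\lambda(1-\rho+o(1))=(y+o(1))\sqrt{2(1-\rho)\log n}.
\]
The compensated sum satisfies \eqref{fr} under $Q_p$, with $b=2n^{-\kappa}$ and
$v=2$. Since $y>x$, it follows that
\[
\xi(p)=Z(p)\,1\Big\{Z(p)\le n^{y^2+\eps},\
\pm M_n^K(p)\ge xn\sqrt{2(1-\rho)\log n}\Big\}
\]
has mean at least $1-n^{-c}$.

For all $p,p'$ we have $\E\xi(p)\xi(p')\le n^{y^2+\eps}$. If
$|r(K^\circ,p;K^\circ,p')|\le n^{-\eps}$, apply Lemma \ref{tilt}(b) with
$\chi_i=\lambda^2n^{-2}(2in^{-\eps}+i^{1-\kappa})1_{\{i\le n\}}$ to get
$\E\xi(p)\xi(p')\le1+n^{-c}$. By Lemma \ref{cov}(c), the remaining pairs make
up a fraction at most $Cn^{\eps-s\theta}$ of $\Lambda^2$. So the average of
$\xi$ over $\Lambda$ has mean at least $1-n^{-c}$ and second moment at most
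$1+Cn^{-c}$. By Chebyshev's inequality, it vanishes with probability
$O(n^{-c})$.
\end{proof}

\section{Main Proofs}

By monotonicity, it is enough to treat countably many intervals $I$ and values
of $a$. We fix $I$, and take $B$ so large that $t2^{j_{n'}}\in\cP_n$ whenever
$t\in I$ and $n\le n'\le2n$.

\subsection{Theorems \ref{thm1} and \ref{thm2}}

\begin{proof}
For small $\eps>0$, let $n_m=\lceil m^{1/(2\eps)}\rceil$. Then
$n_{m+1}-n_m\le n_m^{1-\eps}$ for large $m$, and $\sum_mn_m^{-b}<\infty$ for
$b>2\eps$. By (B), the sets $\cJ_m=\{j_n:n_m\le n\le n_{m+1}\}$ have bounded
cardinality. For given $n$ and $j$, divide $I$ into the least possible number
of equal intervals of length at most $2^{-j}n^{-\eps}$. We call these the
$(n,j)$-cells.

(i) The convolution part. Take a grid of mesh $n_m^{\delta-\eps}$ in
$\cP_{n_m}$. It has $O(n_m^\eps)$ points. Apply Proposition \ref{upper} at each
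of them with $x^2=4\eps$. The total probability is at most
$n_m^{-3\eps+o(1)}$, which is summable. Using Lemma \ref{osc} and then letting
$\eps\to0$, we obtain
\begin{equation}\label{smooth}
\sup_{p\in\cP_n}|M_n^{K^c}(p)|=o\big(n\sqrt{\log n}\big)\qquad\text{a.s.}
\end{equation}
(To cover $\cP_n$ for $n$ between the $n_m$, run the argument with $2B$ in
place of $B$.)

(ii) Upper bounds. Let $a'>a>0$. For $j\in\cJ_m$, call an $(n_m,j)$-cell
\emph{high} if $|M_{n_m}^{K^\circ}(t_02^j)|\ge an_m\ell_{n_m}$ at its left
endpoint $t_0$. By Proposition \ref{upper}, the expected number of high cells
of stage $m$ is at most $n_m^{\delta(1-a^2)+\eps+o(1)}$. By \eqref{dec}, Lemma
\ref{osc} and \eqref{smooth}, the following holds almost surely for large $m$:
if $n_m\le n\le n_{m+1}$, $t\in I$ and $|T_n(t)|\ge a'\ell_n$, then $t$ lies in
a high cell of stage $m$.

If $a>1$, take $3\eps<\delta(a^2-1)$. There are then finitely many high cells
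almost surely, which proves the upper bound in Theorem \ref{thm1}. If $a<1$,
the sum of the $s$-th powers of the lengths of all high cells has finite mean
whenever $s(\delta+\eps)>\delta(1-a^2)+3\eps$. So the points that lie in
infinitely many high cells form a set of dimension at most $s$. Letting
$\eps\to0$, we get $\dim(F^\pm(a'')\cap I)\le1-a^2$ for every $a''>a$. This is
the upper bound in Theorem \ref{thm2}.

(iii) Lower bounds. Let $0<a<1$, $x=a\sqrt\delta$ and $x^2<\theta<\delta$. Take
$2\eps$ smaller than the constant $c$ of Proposition \ref{lower}. Apply that
proposition at $n_m$ to a subinterval of $2^jI$, for each $j\in\cJ_m$. The
Borel--Cantelli lemma and Lemma \ref{osc} give
$\liminf_n\sup_{t\in I}\pm T_n(t)/\ell_n\ge a$ almost surely. This completes
the proof of Theorem \ref{thm1}.

For the dimension we use the following consequence of the mass transference
principle of Beresnevich and Velani (2006). Let $0<s<1$, and consider a
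sequence of intervals with centers $x_i$ and lengths $h_i\to0$. If almost every
$t\in I$ satisfies $|t-x_i|\le h_i^s$ for infinitely many $i$, then the points
of $I$ lying in infinitely many of the intervals form a set of dimension at
least $s$.

Let $n$ run through the powers of $2$. Mark an $(n,j_n)$-cell if
$\pm T_n\ge a\ell_n-1$ at its left endpoint. By Lemma \ref{osc}, every point
lying in infinitely many marked cells belongs to $F^\pm(a)$. Fix $t$ in the
interior of $I$. By Proposition \ref{lower}, the Borel--Cantelli lemma and
Lemma \ref{osc}, almost surely there is a marked cell within distance
$n^\theta2^{-j_n}$ of $t$ for all large $n$. By Fubini's theorem, almost surely
this holds for almost every $t\in I$. The cells have length of order
$n^{-\delta-\eps}$, so the principle applies whenever
$s(\delta+\eps)<\delta-\theta$. Letting $\eps\to0$ and
$\theta\downarrow\delta a^2$ gives $\dim(F^\pm(a)\cap I)\ge1-a^2$.

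Finally, by Theorem \ref{thm1} and Lemma \ref{osc}, the interior of
$\bigcup_{n\ge N}\{t:\pm T_n(t)>(1-1/N)\ell_n\}$ is dense in $(0,\infty)$, for
each $N$ and each sign. Baire's theorem gives the last assertion of Theorem
\ref{thm2}.
\end{proof}

\subsection{Theorem \ref{thm3}}

\begin{proof}
Choose integers $n(m)\ge3$ such that the levels $j(m)=j_{n(m)}$ increase
strictly and $j(m)\ge2^m$. Put $y_m=\beta\sqrt{2\log\log n(m)}$ for even $m$,
and $y_m=-\alpha\sqrt{2\log\log n(m)}$ for odd $m$. Define
\[
g_n=y_m\min\Big(\frac n{n(m)},\frac{n(m)}n\Big)\ \text{ if }j_n=j(m),
\qquad g_n=0\ \text{ for all other }n .
\]
By (B), $j_n=j(m)$ implies $n\asymp n(m)$. So $g_n/\sqrt{2\log\log n}$ has
lower limit $-\alpha$ and upper limit $\beta$, and $g_n\equiv0$ if
$\alpha=\beta=0$. Both assertions will follow if we show, for each fixed
$s\in(0,1)$, that
\begin{equation}\label{goal}
\dim\Big\{t\in I:\sup_n|T_n(t)-g_n|<\infty\Big\}\ge s\qquad\text{a.s.}
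\end{equation}

(i) Choice of constants. Let $w$ be the kernel of Lemma \ref{dual}. We consider
only levels $j\ge1$ with $2^jI\subset[1,\infty)$. By Lemma \ref{cov}(a), the
matrices $(|r(k,t2^j;k,t'2^{j'})|)_{j,j'}$, for $k\in\{K,w\}$ and $t,t'\in I$,
have operator norm on $\ell_2$ at most some $C_1\ge1$. Write
$r_{jj'}=r(w,t2^j;w,t'2^{j'})$ and
\[
H(t,t')=\sup\{j\vee j':|r_{jj'}|>(j+j')^{-5}\},\qquad\sup\emptyset=0 .
\]
Lemma \ref{cov}(c) gives $\iint_{I^2}|r_{jj'}|\le C2^{-(j+j')/4}$. By Markov's
inequality, the set $\{H\ge h\}$ has area at most $C2^{-h/5}$. By H\"older's
inequality, we can therefore fix $\eps\in(0,1)$ such that
\begin{equation}\label{energy}
\iint_{I^2}e^{C_1\eps H(t,t')}\,|t-t'|^{-s}\,dt\,dt'<\infty .
\end{equation}
Put $R^2=80/\eps$. Let $V(y)=-\log(1-y^2/R^2)$ for $|y|<R$, and $V=\infty$
elsewhere. Then $V\ge0$, and on $(-R,R)$
\begin{equation}\label{V}
V''=\frac2{R^2-y^2}+(V')^2\le\frac2{R^2}+\frac32(V')^2 .
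\end{equation}
The construction starts at a large level $j_*$, which will tend to infinity at
the end. All estimates below are uniform in $j_*$ and in $t,t'\in I$.

(ii) The change of measure. Let $N_j=\lceil C_22^{j/\delta}\rceil$, with $C_2$
so large that $j_n=j$ implies $n\le N_j$. It then also implies $n\asymp N_j$.
Set
\[
\cA_j=\{i:N_j^\eta<i\le N_j\},\qquad v_{ij}=\frac{2i}{N_j^2}\,1_{\{i\in\cA_j\}},
\qquad\text{so that }\sum_iv_{ij}\le2 .
\]
Level $j$ is \emph{active} at time $i$ if $j\ge j_*$ and $i\in\cA_j$. There are
$O(\log i)$ such levels, and each satisfies $j\asymp\log i$, $N_j\ge i$ and
$i^{\delta/2}\le t2^j\le i$. Put $\gamma_{ij}=y_mN_j/n(m)$ if $j=j(m)$ and
$i\le n(m)$, and $\gamma_{ij}=0$ otherwise. Since $y_m^2=O(\log j(m))$ and
$j(m)\ge2^m$,
\begin{equation}\label{gam}
\gamma_{ij}^2=O(\log j),\qquad
\sum_{j\le h}\sum_i\gamma_{ij}^2v_{ij}=O(\log^2h).
\end{equation}
For $t\in I$ and $j\ge j_*$, define
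\[
Y_{ij}=\sum_{l\in\cA_j,\,l\le i}
\Big(\frac{d_l^K(t2^j)}{N_j}-\gamma_{lj}v_{lj}\Big),\qquad
b_{ij}=\gamma_{ij}-2V'(Y_{i-1,j}).
\]
Let $\tau=\tau(t)$ be the first time $i$ at which one of the following occurs.
\begin{itemize}
\item[(E1)] A bound in \eqref{G} fails at time $i$, for kernels in $\{K,w\}$
and resolutions $t2^j,t2^{j'}$ with $j,j'$ active; or
$|M^K_{i-1}(t2^j)|>N_j$ for some $j\ge j_*$ with $i=\min\cA_j$.
\item[(E2)] $V(Y_{i-1,j})\ge\log^2j$ for some $j\ge j_*$.
\item[(E3)] (E2) does not occur, and
$\sum_{j_*\le j\le h}\sum_{l\le i}b_{lj}^2v_{lj}>\eps h$ for some integer
$h\ge j_*$.
\end{itemize}
Then $\{\tau\le i\}\in\cF_{i-1}$, and all these objects are jointly measurable
in $t$ and the sample. Define $Z_i(t)$ and $Q_t$ from
\[
\zeta_i(t)=1_{\{i<\tau\}}\sum_{j\text{ active}}b_{ij}\,\frac{d_i^w(t2^j)}{N_j}.
\]
Suppose that $i<\tau$ and $j$ is active, and write
$\Delta Y_j=Y_{ij}-Y_{i-1,j}$. Then $|\Delta Y_j|\le2i^{-\kappa}$, whereas
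$R^2-Y_{i-1,j}^2\ge R^2e^{-\log^2j}=i^{-o(1)}$. Hence $b_{ij}$, and the first
three derivatives of $V$ between $Y_{i-1,j}$ and $Y_{ij}$, are bounded by
$i^{o(1)}$. In particular $|\zeta_i|\le i^{-\kappa+o(1)}\le1/2$ when $j_*$ is
large.

(iii) Second moments. Let primes refer to $t'$. By Lemma \ref{good}, outside a
negligible event,
\[
\E_{i-1}\zeta_i\zeta_i'\le\chi_i:=1_{\{i<\tau\wedge\tau'\}}
\sum_{j,j'\ge j_*}|b_{ij}b'_{ij'}|\sqrt{v_{ij}v_{ij'}}\,|r_{jj'}|
+Ci^{-1-c}1_{\{i>N_{j_*}^\eta\}} .
\]
When $t=t'$ there is no exceptional event, because of (E1). Put
$e_j=\sum_{i<\tau}b_{ij}^2v_{ij}$. By (E3), $\sum_{j_*\le j\le h}e_j\le\eps h$
for all $h$. Only levels $j\le C\log i$ are active up to time $i$, so
$\sum_{l\le i}\E_{l-1}\zeta_l^2\le C\log i$, and Lemma \ref{tilt} applies. By
the Cauchy--Schwarz inequality, as $j_*\to\infty$,
\[
\sum_i\chi_i\le\sum_{j,j'\ge j_*}\sqrt{e_je'_{j'}}\,|r_{jj'}|+o(1)
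\le C_1\eps H1_{\{H\ge j_*\}}+\sum_{j,j'\ge j_*}(j+j')^{-4}+o(1).
\]
Here we used the operator norm for the terms with $j\vee j'\le H$, and the
bounds $e_j\le j$, $e'_{j'}\le j'$ for the others. Therefore
\begin{equation}\label{second}
\sup_i\E Z_i(t)Z_i(t')\le(1+o(1))\exp\big(C_1\eps H1_{\{H\ge j_*\}}\big).
\end{equation}

(iv) Stopping is unlikely under $Q_t$. We claim that
\begin{equation}\label{stop}
\sup_{t\in I}\ \sup_iQ_t\{\tau(t)\le i\}\to0\qquad\text{as }j_*\to\infty .
\end{equation}
By Lemmas \ref{good} and \ref{tilt}(a), the events (E1) are negligible under
$Q_t$. They can occur only at times $i>N_{j_*}^\eta$, so their total
probability tends to zero.

To handle (E2) and (E3), fix a finite set $\cJ$ of levels $j\ge j_*$. For
$i<\tau$ put
\[
\Psi_i=\sum_{j\in\cJ}\Big[V(Y_{ij})+\sum_{l\le i}
\Big(\frac12V'(Y_{l-1,j})^2-\frac1{R^2}\Big)v_{lj}\Big],
\]
and put $\Psi_i=\Psi_{\tau-1}$ for $i\ge\tau$. Write $V_j'=V'(Y_{i-1,j})$. On
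$\{i<\tau\}$, for active $j,j'$, formulas \eqref{gir} and \eqref{G} and Lemma
\ref{dual} give
\begin{align*}
\E^{Q_t}_{i-1}\Delta Y_j&=(b_{ij}-\gamma_{ij})v_{ij}+O(i^{-1-c})
=-2V_j'v_{ij}+O(i^{-1-c}),\\
\E^{Q_t}_{i-1}\Delta Y_j\Delta Y_{j'}
&=\sqrt{v_{ij}v_{ij'}}\;r(K,t2^j;K,t2^{j'})+O(i^{-1-c}).
\end{align*}
For $j=j'$, the second expression is $v_{ij}+O(i^{-1-c})$. Let
$\Delta\Psi=\Psi_i-\Psi_{i-1}$ and $W=\sum_{j\in\cJ}(V_j')^2v_{ij}$. Expand $V$
to second order. The remainder is at most $i^{-\kappa+o(1)}(\Delta Y_j)^2$, so
\eqref{V} yields
\[
\E^{Q_t}_{i-1}\Delta\Psi\le\Big(-2+\frac34+\frac12\Big)W+O(i^{-1-c})
\le-\frac W2+O(i^{-1-c}).
\]
Also, $\Delta\Psi$ differs from $\sum_{j\in\cJ}V_j'\Delta Y_j$ by at most
$i^{o(1)}(i^{-1}+\sum_{j\in\cJ}(\Delta Y_j)^2)$. Hence $|\Delta\Psi|\le1$ and
\[
\E^{Q_t}_{i-1}(\Delta\Psi)^2\le2C_1W+O(i^{-1-c}).
\]
Take $u=1/(4C_1)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get
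$\E_{i-1}^{Q_t}e^{u\Delta\Psi}\le1+O(i^{-1-c})$, uniformly in $\cJ$. Moreover
$\Psi_i=0$ for $i\le N_{j_*}^\eta$. For large $j_*$, the maximal inequality for
nonnegative supermartingales now gives
\begin{equation}\label{ville}
Q_t\Big\{\max_{l\le i}\Psi_l\ge z\Big\}\le2e^{-uz}\qquad\text{for all }i,z .
\end{equation}

If (E2) occurs at time $\tau$ for level $j$, then $\Psi_{\tau-1}\ge\log^2j-1$
for $\cJ=\{j\}$. Suppose that (E3) occurs at time $\tau$ for some $h$, and take
$\cJ=\{j_*,\dots,h\}$. The terms $l=\tau$ contribute at most $1$ to the sum in
(E3). Using $b^2\le2\gamma^2+8(V')^2$ and \eqref{gam}, we find for large $j_*$
\[
\sum_{j\in\cJ}\sum_{l<\tau}V'(Y_{l-1,j})^2v_{lj}\ge\frac{\eps h}{10},
\qquad\text{so}\qquad
\Psi_{\tau-1}\ge\frac{\eps h}{20}-\frac{2h}{R^2}=\frac{\eps h}{40}.
\]
By \eqref{ville}, (E2) and (E3) together have probability at most
$C\sum_{j\ge j_*}(e^{-u\log^2j}+e^{-u\eps j/40})$. This proves \eqref{stop}.

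(v) The random measure. For continuous $\psi$ on $I$, the martingale
$\int_I\psi(t)Z_i(t)\,dt$ is bounded in $L_2$, by \eqref{second} and
\eqref{energy}. So the measures $Z_i(t)\,dt$ converge weakly, almost surely, to
a random measure $\mu$ on $I$, and $\E\mu(I)=|I|$. By \eqref{second}, lower
semicontinuity and Fatou's lemma,
\[
\E\iint|t-t'|^{-s}\,d\mu(t)\,d\mu(t')<\infty .
\]
By \eqref{second} and dominated convergence, $\operatorname{Var}\mu(I)\to0$ as
$j_*\to\infty$.

If a bounded function $\Phi(t,\omega)$ is measurable for
$\mathcal B(I)\otimes\cF_i$, then
\[
\E\int\Phi\,d\mu=\E\int_I\Phi\,Z_i(t)\,dt .
\]
For $\Phi=\psi(t)1_G(\omega)$ this is martingale convergence in $L_1$, and the
general case follows by the monotone class theorem. Take
$\Phi=1_{\{\tau(t)\le i\}}$ and let $i\to\infty$. By \eqref{stop},
$\E\mu\{t:\tau(t)<\infty\}\to0$ as $j_*\to\infty$. Thus, with probability
tending to one, the Borel set $\{t\in I:\tau(t)=\infty\}$ carries a nonzero
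measure of finite $s$-energy. By Frostman's criterion, it then has dimension at
least $s$.

Suppose that $\tau(t)=\infty$. Then $|Y_{ij}|<R$ for all $i$ and all
$j\ge j_*$. For large $n$ and $j=j_n$, we have $n\in\cA_j$ and $n\asymp N_j$.
Since (E1) never occurs,
\[
\frac{M_n^K(t2^j)}n=\frac{N_j}n\sum_{l\le n}\gamma_{lj}v_{lj}+O(1)=g_n+O(1).
\]
By \eqref{dec} and Lemma \ref{osc}, almost surely every such $t$ belongs to the
set in \eqref{goal}. That set does not depend on $j_*$, so letting
$j_*\to\infty$ proves \eqref{goal}.
\end{proof}

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{cov}]
We may assume $p\le p'$. The map $k_p\mapsto\bar k_p$ is an orthogonal
projection in $L_2(P^2)$. So by \eqref{env},
\[
\E\,\bar k_p\bar k'_{p'}=\E\,k_p\bar k'_{p'}=\E\,k_pk'_{p'}+O\big((pp')^{-1/2}\big).
\]
In the last expectation write $y=x+h$, where $|h|\le A/p'$. Since
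$\int|f(x+h)-f(x)|\,dx\le C|h|$, replacing $f(x+h)$ by $f(x)$ costs at most
$C(pp')^{1/2}(p')^{-2}\le C(pp')^{-1/2}$. Put $F_h(x)=k(x,x+ph)$ and
$G_h(x)=k'(x,x+p'h)$. Then
\begin{equation}\label{A1}
r(k,p;k',p')=\frac{(pp')^{1/2}}{\int f^2}\int_{|h|\le A/p'}\int_\R
F_h(px)G_h(p'x)f^2(x)\,dx\,dh+O\big((pp')^{-1/2}\big).
\end{equation}
Part (a) follows because $F_h$ and $G_h$ are bounded.

If $p'=2^ip$, then $F_h(px)G_h(p'x)$ has period $2/p$. On each period, replace
$f^2$ by its average. As $f^2$ has bounded variation, the inner integral in
\eqref{A1} equals
\[
\int f^2\cdot\frac12\int_0^2F_h(x)G_h(2^ix)\,dx+O(1/p).
\]
Integrating in $h$, with the substitution $y=x+ph$, gives (b).

In case (c), $F_h$ and $G_h$ have period $2$, mean zero and uniformly bounded
variation over a period. Their Fourier coefficients of order $m\ne0$ are thus
$O(1/|m|)$. Their Fourier series converge in $L_2$ of a period. After dilation
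they also converge in $L_2(f^2dx)$, because every periodization of $f^2$ is
bounded. The Fourier transform of $f^2$ at $\xi$ is bounded by
$C\min(1,|\xi|^{-1})\le C|\xi|^{-s}$. So \eqref{A1} gives
\[
|r(k,p;k',p')|\le C\sum_{m,m'\ge1}\frac{|mp-m'p'|^{-s}}{mm'}+C(pp')^{-s/2},
\]
a bound that is symmetric in $p$ and $p'$. By integrating first in $p$, or
first in $p'$, we see that the average of $|mp-m'p'|^{-s}$ over
$\Lambda\times\Lambda'$ is at most
\[
C_s\min\big\{(m|\Lambda|)^{-s},(m'|\Lambda'|)^{-s}\big\}
\le C_s\,(mm'|\Lambda||\Lambda'|)^{-s/2}.
\]
The resulting series converges. The average of $(pp')^{-s/2}$ is at most
$C(|\Lambda||\Lambda'|)^{-s/2}$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dual}]
Let $\cV_j$ be the closed span of the functions $\phi(2^j\cdot-\nu)$, and let
$\Pi_j$ be the orthogonal projection onto $\cV_j$. These spaces increase with
$j$, and $\phi=\sum_\nu h_\nu\phi(2\cdot-\nu)$ with finitely many nonzero
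$h_\nu$.

The real functions $g=\sum_{0\le\nu<4N}c_\nu\phi(2\cdot-\nu)$ form a space of
dimension $4N$, and are supported in a common interval of length $2N+O(1)$.
Write $\tilde g=g(\cdot-\frac12)$. The requirement $g\perp\cV_{-1}$ imposes
$N+O(1)$ linear conditions, and $\tilde g\perp\cV_0$ imposes $2N+O(1)$. For
large $N$, some $g\ne0$ therefore satisfies both.

For this $g$ we have $\Pi_0g\ne0$. Otherwise $g$ would be orthogonal to
$\phi(\cdot-l/2)$ for every $l\in\Z$, which means that
$\sum_\nu h_\nu c_{\nu+l}=0$ for every $l$. A product of two nonzero Laurent
polynomials would then vanish, which is impossible. Normalize $g$ so that
$\|\Pi_0g\|_2^2=2$, and set
\[
w(x,y)=\sum_{\nu\in\Z}\big[g(x-2\nu)g(y-2\nu)-\tilde g(x-2\nu)\tilde g(y-2\nu)\big].
\]
This kernel is admissible. It is oscillating because $g$ and $\tilde g$ have
the same autocorrelation function.

For $i\ge0$, unfolding the sum over $\nu$ gives
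\[
\langle w,K\rangle_i=2^{-i/2-1}\big(\|\Pi_ig\|_2^2-\|\Pi_i\tilde g\|_2^2\big).
\]
This equals $1$ for $i=0$. It vanishes for $i\ge1$, since $g$ and $\tilde g$
lie in $\cV_1$ and have the same norm. In the same way, for $i\ge1$,
$\langle K,w\rangle_i$ is a multiple of
\[
\sum_{0\le\nu<2^i}\big(\|\Pi_{-i}[g(\cdot-2\nu)]\|_2^2
-\|\Pi_{-i}[\tilde g(\cdot-2\nu)]\|_2^2\big).
\]
Both $g$ and $\tilde g$ are orthogonal to $\cV_{-1}$, which contains $\cV_{-i}$
and is invariant under translation by $2$. So every term vanishes. Lemma
\ref{cov}(b) completes the proof.
\end{proof}

\end{document}
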